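# A short convergence proof for a corrected split equality algorithm with pseudomonotone mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A/Gojjam, Wega and Worku proposed a viscosity algorithm for split equality variational inequalities in real Hilbert spaces. It concerns finitely many pseudomonotone mappings that are sequentially weakly continuous and uniformly continuous on bounded sets, and assumes that a solution exists. Their strong convergence theorem is false as printed, as two examples show. We correct two misprints and start each line search at the projection of the iterate onto the constraint set, which changes nothing at feasible iterates. For this algorithm we give a short, self-contained proof of the theorem under the original assumptions, for every starting point and every contraction constant below 1.

*2020 Mathematics Subject Classification.* 47H09, 47J20, 65K15

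*Keywords.* split equality problem, variational inequality, pseudomonotone mapping, viscosity approximation

## 1. Introduction

In the split equality problem of Moudafi [12], one looks for points $p$ and $q$ of two convex sets such that $Ap=Bq$, where $A$ and $B$ are bounded linear mappings. Here $p$ and $q$ must also solve finitely many variational inequalities whose mappings are pseudomonotone in the sense of Karamardian [8].

Iusem and Svaiter [7] and Solodov and Svaiter [16] solved variational inequalities without a Lipschitz condition by using a line search to find a half-space that contains all solutions. Reich et al. [13] studied non-Lipschitz problems in Hilbert spaces, and Kwelegano, Zegeye and Boikanyo [9] treated the split equality case. A/Gojjam, Wega and Worku [1] combined such half-spaces with Moudafi's viscosity step [11] and stated strong convergence for finite families [1, Theorems 3.6 and 3.7].

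The known proofs of results of this type have two main parts. The first identifies weak cluster points as solutions. It perturbs the test point by a null sequence of auxiliary vectors and then applies Minty's lemma; see Vuong [17], Shehu et al. [15, Lemma 8.1] and [1, Lemma 3.4]. The second establishes boundedness, derives a recursion for squared distances, and treats two cases by the lemmas of Xu [18] and Maingé [10]. Saejung and Yotkaew [14] merged these cases into one lemma on real sequences, and Aoyama and Kohsaka [2] proved a general viscosity theorem for quasinonexpansive mappings. A recent finite-dimensional treatment [3] also relies on auxiliary lemmas on real sequences.

Our aim is to replace both parts by shorter direct arguments.

- In Lemma 2.2, one fixed vector gives both Minty's lemma and the statement on weak limits. No auxiliary sequence is needed.
- In Lemma 2.3, each step either shrinks the distance to the limit by a prescribed factor or satisfies one simple inequality. This alternative gives both boundedness and convergence, without any lemma on real sequences.

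The statements of these lemmas are essentially known, from [5, 17] and [2] respectively. Singling out the steps at which the distance fails to decrease is an idea of Maingé [10]; see also Hirstoaga [6]. What we contribute is the two proofs, which we have not seen in this form, and the correction of the algorithm of [1]. Some correction is unavoidable, as Section 5 shows. Apart from elementary Hilbert space facts and Banach's fixed point theorem, we quote no result.

Throughout, $H,H_1,H_2,H_3$ are real Hilbert spaces, and $C$ and $D$ are nonempty closed convex sets.

**Definition 1.1.** A mapping $T:C\to H$ is

i) a *contraction with constant* $\kappa\in[0,1)$ if $\|Tx-Ty\|\le\kappa\|x-y\|$ for all $x,y\in C$;

ii) *monotone* if $\langle Tx-Ty,x-y\rangle\ge0$ for all $x,y\in C$;

iii) *pseudomonotone* if, for all $x,y\in C$, $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$.

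**Definition 1.2.** $VI(C,T)=\{x\in C:\langle Tx,w-x\rangle\ge0\text{ for all }w\in C\}$.

## 2. Preliminaries

The metric projection $P_C$ is nonexpansive, and for $x\in H$ and $w\in C$,

$$\langle x-P_Cx,\,w-P_Cx\rangle\le0,\tag{1}$$

$$\|P_Cx-w\|^2\le\|x-w\|^2-\|x-P_Cx\|^2.\tag{2}$$

A mapping that is uniformly continuous on bounded subsets of $C$ is bounded on them. To see this, divide the segments issuing from one point of $C$ into a fixed number of short pieces.

**Definition 2.1.** $T:C\to H$ is *sequentially weakly continuous* if $x_k\rightharpoonup x$ in $C$ implies $Tx_k\rightharpoonup Tx$.

**Lemma 2.2.** *Let $T:C\to H$ be continuous and pseudomonotone.*

i) *$VI(C,T)=\{x\in C:\langle Ty,x-y\rangle\le0\text{ for all }y\in C\}$. In particular, this set is closed and convex.*

ii) *Let $T$ also be sequentially weakly continuous. If $x_k\in C$, $x_k\rightharpoonup x$ and $\liminf_k\langle Tx_k,w-x_k\rangle\ge0$ for every $w\in C$, then $x\in VI(C,T)$.*

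*Proof.* The inclusion $\subset$ in i) follows from pseudomonotonicity. Now let $x\in C\setminus VI(C,T)$, so that $\langle Tx,w-x\rangle<0$ for some $w\in C$. By continuity, a small positive multiple $e$ of $w-x$ and the point $y=x+e$ satisfy

$$y,\ y+e\in C,\qquad\langle Tx,e\rangle<0,\qquad\langle Ty,e\rangle<0.$$

The last inequality says that $\langle Ty,x-y\rangle>0$, which proves i).

If $x_k\in C$ and $x_k\rightharpoonup x$, then $\langle Ty,x_k-y\rangle>0$ for large $k$. For such $k$, pseudomonotonicity gives $\langle Tx_k,y-x_k\rangle\le0$, and hence

$$\langle Tx_k,(y+e)-x_k\rangle\le\langle Tx_k,e\rangle\to\langle Tx,e\rangle<0.\tag{3}$$

So the hypothesis of ii) fails at the point $y+e$. Since weak limits of sequences in $C$ lie in $C$, this proves ii). □

**Lemma 2.3.** *Let $\Omega\subset H$ be nonempty, closed and convex, let $g:H\to H$ be a contraction with constant $\kappa$, and let $u^*$ be the unique fixed point of $P_\Omega\circ g$. Let $\alpha_n\in(0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Suppose that*

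$$u_{n+1}=\alpha_ng(u_n)+(1-\alpha_n)v_n,$$

*where*

(a) *$\Delta_n:=\|u_n-u^*\|^2-\|v_n-u^*\|^2\ge0$ for all $n$;*

(b) *$\bar u\in\Omega$ whenever $\Delta_{n_k}\to0$ and $v_{n_k}\rightharpoonup\bar u$ along a subsequence.*

*Then $u_n\to u^*$.*

*Proof.* Put $s_n=\|u_n-u^*\|$, $f=g(u^*)-u^*$, $c=(1-\kappa)/2$ and

$$J=\{n:\ s_{n+1}>(1-c\alpha_n)s_n\}.$$

The vector $u_{n+1}-u^*-\alpha_nf$ equals $\alpha_n(g(u_n)-g(u^*))+(1-\alpha_n)(v_n-u^*)$. So for $n\in J$, (a) gives

$$\|u_{n+1}-u^*-\alpha_nf\|\le(1-2c\alpha_n)s_n\le(1-c\alpha_n)^2s_n\le(1-c\alpha_n)s_{n+1}.$$

Taking the inner product with $u_{n+1}-u^*$ yields $s_{n+1}^2-\alpha_n\langle f,u_{n+1}-u^*\rangle\le(1-c\alpha_n)s_{n+1}^2$, that is,

$$c\,s_{n+1}^2\le\langle f,u_{n+1}-u^*\rangle\qquad(n\in J).\tag{4}$$

Therefore $s_{n+1}\le\max\{s_n,\|f\|/c\}$ for every $n$. Thus $\{u_n\}$ and $\{v_n\}$ are bounded, and $u_{n+1}-v_n=\alpha_n(g(u_n)-v_n)\to0$.

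As $n\to\infty$ in $J$ (such statements are vacuous if $J$ is finite),

$$0\le s_n-\|v_n-u^*\|\le c\alpha_ns_n+\|u_{n+1}-v_n\|\to0,$$

so $\Delta_n\to0$. By (b), every weak cluster point $\bar u$ of $\{v_n\}_{n\in J}$ lies in $\Omega$, and then $\langle f,\bar u-u^*\rangle\le0$ by (1). Since $u_{n+1}-v_n\to0$, (4) shows that $s_{n+1}\to0$ along $J$.

Given $\varepsilon>0$, there is consequently an $N$ such that $s_{n+1}\le\max\{\varepsilon,(1-c\alpha_n)s_n\}$ for all $n\ge N$. By induction,

$$s_{n+1}\le\max\Big\{\varepsilon,\ s_N\prod_{j=N}^n(1-c\alpha_j)\Big\}.$$

The product tends to $0$ because $\sum\alpha_n=\infty$. Hence $s_n\to0$. □

## 3. Main results

Let $C\subset H_1$, $D\subset H_2$ and $m\ge1$.

**Assumption 1.**

- A1: For $1\le i\le m$, the mappings $T_i:C\to H_1$ and $S_i:D\to H_2$ are pseudomonotone, sequentially weakly continuous, and uniformly continuous on bounded sets.
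- A2: $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear, and
$$\Omega:=\Big\{(p,q):p\in\bigcap_{i=1}^mVI(C,T_i),\ q\in\bigcap_{i=1}^mVI(D,S_i),\ Ap=Bq\Big\}\ne\emptyset.$$
- A3: $\iota\in(0,1)$, $\mu>0$ and $0<\delta<1/\mu$.
- A4: $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. The weights $\beta_{0,n},\dots,\beta_{m,n}$ have sum $1$ and are at least a fixed $\rho>0$.
- A5: $g_1:H_1\to H_1$ and $g_2:H_2\to H_2$ are contractions with constant $\kappa<1$.
- A6: There is $\xi>0$ such that, whenever $Ax_n\ne Bt_n$,
$$\xi\le\gamma_n\le\frac{\|Ax_n-Bt_n\|^2}{\|A^*(Ax_n-Bt_n)\|^2+\|B^*(Bt_n-Ax_n)\|^2}.$$
For the other $n$, $\gamma_n$ is any positive number.

These are the assumptions of [1], slightly weakened: there the mappings in A1 are defined on the whole spaces, and $\kappa<1/\sqrt2$.

We describe the line search once. For $T:C\to H_1$ and $x\in C$, put

$$z=P_C(x-\delta Tx),\qquad d=x-z,\qquad y=x-\lambda d,$$

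where $\lambda$ is the largest of the numbers $1,\iota,\iota^2,\dots$ for which

$$\langle Tx-T(x-\lambda d),d\rangle\le\mu\|d\|^2.\tag{5}$$

The *cut* at $x$ is

$$K_T(x)=\{v\in H_1:\langle Ty,v-y\rangle\le0\}.$$

For $S:D\to H_2$ and $t\in D$, define $K_S(t)$ in the same way, using $P_D$.

**Algorithm 1.** Choose any $(x_0,t_0)\in H_1\times H_2$, and repeat the following steps for $n=0,1,\dots$

**Step 1.** For $1\le i\le m$, form $C_{i,n}=K_{T_i}(P_Cx_n)$ and $D_{i,n}=K_{S_i}(P_Dt_n)$.

**Step 2.** Put

$$a_n=P_C\big(x_n-\gamma_nA^*(Ax_n-Bt_n)\big),\qquad w_n=\beta_{0,n}a_n+\sum_{i=1}^m\beta_{i,n}P_{C_{i,n}}x_n,$$

$$b_n=P_D\big(t_n-\gamma_nB^*(Bt_n-Ax_n)\big),\qquad r_n=\beta_{0,n}b_n+\sum_{i=1}^m\beta_{i,n}P_{D_{i,n}}t_n.$$

**Step 3.** Put

$$x_{n+1}=\alpha_ng_1(x_n)+(1-\alpha_n)w_n,\qquad t_{n+1}=\alpha_ng_2(t_n)+(1-\alpha_n)r_n.$$

**Remark 3.1.** This is Algorithm 2 of [1] (Algorithm 1 of [1] when $m=2$), with the following changes.

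i) Two misprints are corrected. In [1], $b_n$ is printed with $P_C$ for $P_D$. The cuts are printed with normal $y-Ty$, although the proofs there use $Ty$. Example 5.1 shows that the printed normal does not work.

ii) In [1], the line searches start at $x_n$ and $t_n$. Lemmas 3.2 and 3.3 of [1] then need $(x_n,t_n)\in C\times D$, which the iteration does not ensure. Example 5.2 shows that convergence to a solution can fail. We start at $P_Cx_n$ and $P_Dt_n$, which are the same points whenever $(x_n,t_n)\in C\times D$.

The next lemma is based on the separation estimate of [7, 16]. It applies equally to the mappings $S_i$ on $D$.

**Lemma 3.2.** *Let $T:C\to H_1$ be as in A1, and assume A3.*

i) *For every $x\in C$, the line search terminates and $VI(C,T)\subset K_T(x)$.*

ii) *If $x_k\in C$, $x_k\rightharpoonup\bar x$ and $\operatorname{dist}(x_k,K_T(x_k))\to0$, then $\bar x\in VI(C,T)$.*

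*Proof.* i) All trial points lie on the segment $[x,z]\subset C$. If $d=0$, then (5) holds for $\lambda=1$. Otherwise it holds for small $\lambda$, by continuity. Since $y\in C$, the inclusion follows from Lemma 2.2 i).

ii) By (1),

$$\delta\langle Tx,w-z\rangle\ge\langle d,w-z\rangle\qquad(w\in C).\tag{6}$$

The choice $w=x$ gives $\delta\langle Tx,d\rangle\ge\|d\|^2$. Combining this with (5), we obtain for every $v\in K_T(x)$

$$\Big(\frac1\delta-\mu\Big)\lambda\|d\|^2\le\lambda\langle Ty,d\rangle=\langle Ty,x-y\rangle\le\langle Ty,x-v\rangle\le\|Ty\|\,\|x-v\|.$$

Apply this at $x=x_k$, with corresponding $z_k,d_k,\lambda_k,y_k$. Since $\|d_k\|\le\delta\|Tx_k\|$, the sequences $Tx_k$, $d_k$, $y_k$ and $Ty_k$ are bounded. Hence $\lambda_k\|d_k\|^2\to0$, and so $\lambda_k\|d_k\|\to0$ because $\lambda_k\le1$.

Let $x_k'=x_k-\min\{1,\lambda_k/\iota\}d_k\in C$, so that $x_k-x_k'\to0$. Either $\lambda_k=1$, or $x_k'$ is a rejected trial point and $\mu\|d_k\|\le\|Tx_k-Tx_k'\|$. Thus, by uniform continuity,

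$$\|d_k\|\le\lambda_k\|d_k\|+\mu^{-1}\|Tx_k-Tx_k'\|\to0.$$

Now (6) gives, for every $w\in C$,

$$\delta\langle Tx_k,w-x_k\rangle\ge\langle d_k,w-z_k\rangle-\delta\langle Tx_k,d_k\rangle\to0,$$

and Lemma 2.2 ii) applies. □

**Theorem 3.3.** *Under A1–A6, the sequence $\{(x_n,t_n)\}$ of Algorithm 1 converges strongly to the unique point $(p,q)\in\Omega$ with*

$$(p,q)=P_\Omega(g_1(p),g_2(q)).$$

*The same holds if $C_{i,n}$ and $D_{i,n}$ are replaced by their intersections with $C$ and $D$.*

*Proof.* We apply Lemma 2.3 in $H_1\times H_2$ to the $\kappa$-contraction $g(x,t)=(g_1(x),g_2(t))$, with $u_n=(x_n,t_n)$ and $v_n=(w_n,r_n)$. After discarding finitely many terms, we have $\alpha_n\le1$. The set $\Omega$ is closed and convex by Lemma 2.2 i), so $u^*=(p,q)$ is well defined.

Let $G(x,t)=Ax-Bt$ and $\tilde u_n=u_n-\gamma_nG^*Gu_n$. Then $v_n=\sum_{i=0}^m\beta_{i,n}v_{i,n}$, where

$$v_{0,n}=P_{C\times D}\,\tilde u_n,\qquad v_{i,n}=P_{C_{i,n}\times D_{i,n}}\,u_n\quad(1\le i\le m).$$

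In both versions of the algorithm, these closed convex sets contain $u^*$, by Lemma 3.2 i). By A6,

$$\xi\|Gu_n\|^2\le\gamma_n\|Gu_n\|^2,\qquad\|u_n-\tilde u_n\|^2\le\gamma_n\|Gu_n\|^2.\tag{7}$$

Since $Gu^*=0$, it follows that

$$\|\tilde u_n-u^*\|^2=\|u_n-u^*\|^2-2\gamma_n\|Gu_n\|^2+\|u_n-\tilde u_n\|^2\le\|u_n-u^*\|^2-\gamma_n\|Gu_n\|^2.$$

Applying (2) to each $v_{i,n}$ and using the convexity of $\|\cdot\|^2$, we get

$$\Delta_n\ge\rho\Big(\gamma_n\|Gu_n\|^2+\|\tilde u_n-v_{0,n}\|^2+\sum_{i=1}^m\|u_n-v_{i,n}\|^2\Big).\tag{8}$$

This proves (a).

For (b), suppose that $\Delta_n\to0$ and $v_n\rightharpoonup(\bar p,\bar q)$ along a subsequence, and take all limits along it. By (7) and (8), $Gu_n\to0$ and $u_n-v_{i,n}\to0$ for $0\le i\le m$. Hence $u_n\rightharpoonup(\bar p,\bar q)$ and $A\bar p=B\bar q$. Moreover, $\|x_n-P_Cx_n\|\le\|x_n-a_n\|\to0$. So $P_Cx_n\rightharpoonup\bar p$ and

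$$\operatorname{dist}\big(P_Cx_n,K_{T_i}(P_Cx_n)\big)\le\|P_Cx_n-x_n\|+\|x_n-P_{C_{i,n}}x_n\|\to0.$$

Lemma 3.2 ii) gives $\bar p\in VI(C,T_i)$ for every $i$. The same argument gives $\bar q\in VI(D,S_i)$. Thus $(\bar p,\bar q)\in\Omega$, and Lemma 2.3 completes the proof. □

**Corollary 3.4.** *Assume A1–A6, and start the line searches at $x_n$ and $t_n$, as in [1]. The conclusion of Theorem 3.3 holds for every run whose iterates lie in $C\times D$. The iterates do lie there in each of the following cases:*

i) *$C=H_1$ and $D=H_2$;*

ii) *the cuts are intersected with $C$ and $D$, $(x_0,t_0)\in C\times D$, $g_1(C)\subset C$, $g_2(D)\subset D$, and $\alpha_n\le1$ for all $n$.*

*Proof.* Such a run is a run of one of the two versions of Algorithm 1. Case i) is clear. In case ii), the iterates stay in $C\times D$ by convexity and induction. □

**Corollary 3.5.** *If all $T_i$ and $S_i$ are monotone, Theorem 3.3 holds without the assumption of sequential weak continuity.*

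*Proof.* That assumption was used only in (3). For monotone $T$, replace (3) by

$$\langle Tx_k,y-x_k\rangle\le\langle Ty,y-x_k\rangle\to\langle Ty,e\rangle<0.\qquad\square$$

When $g_1\equiv u$ and $g_2\equiv v$ are constant, the limit in Theorem 3.3 is $P_\Omega(u,v)$.

## 4. Application

The two applications of [1] are special cases of Theorem 3.3.

### 4.1. Split variational inequality problem

The choice $H_3=H_2$, $B=I$ gives the problem of Censor, Gibali and Reich [4] for finite families.

**Corollary 4.1.** *Assume A1–A6 with $H_3=H_2$ and $B=I$. Then Algorithm 1 converges strongly to $(p,Ap)=P_\Omega(g_1(p),g_2(Ap))$, where $p\in\bigcap_iVI(C,T_i)$ and $Ap\in\bigcap_iVI(D,S_i)$.*

### 4.2. Split equality zero point problem

Without constraints, $VI(H_1,T_i)=T_i^{-1}(0)$ and $VI(H_2,S_i)=S_i^{-1}(0)$, and the change in Remark 3.1 ii) has no effect.

**Corollary 4.2.** *Assume A1–A6 with $C=H_1$ and $D=H_2$. Then Algorithm 1 converges strongly to $(p,q)=P_\Omega(g_1(p),g_2(q))$, where $Ap=Bq$, and $T_ip=0$ and $S_iq=0$ for all $i$.*

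## 5. Numerical examples

The following exact computations justify Remark 3.1. Both examples satisfy all the assumptions of [1]. In both we take

$$m=2,\quad H_2=H_3=D=\mathbb R,\quad A=B=0,\quad S_1=S_2=I,\quad g_2\equiv0,\quad t_0=0,$$

so that $t_n=0$ for all $n$.

**Example 5.1** (the printed normal). Let $H_1=C=\mathbb R$, $T_1=T_2=I$, $g_1\equiv1$ and $x_0=1$. The normals $y-T_iy$ vanish, so the printed cuts are all of $\mathbb R$. Hence $w_n=x_n=1$ for all $n$, whereas $\Omega=\{(0,0)\}$.

**Example 5.2** (line search at an infeasible point). Use the correct normals, but start the line searches at $x_n$. Let $H_1=\mathbb R^2$, $C=\mathbb R\times\{0\}$, $\delta=1$, $\mu=\iota=\frac14$, and

$$T_1(\sigma,\tau)=\big(\sigma+\tau,\,-\sigma-\tfrac12\big),\qquad T_2(\sigma,\tau)=\big(\sigma-\tau,\,\sigma-\tfrac12\big).$$

These mappings are affine. They are monotone on $\mathbb R^2$, since $\langle T_ix-T_ix',x-x'\rangle=(\sigma-\sigma')^2$. Also $VI(C,T_i)=\{(0,0)\}$.

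Suppose that $x_n=x^\circ:=(0,1)$. For $T_1$ we find

$$d=(1,1),\quad\lambda=\tfrac14,\quad y=\big(-\tfrac14,\tfrac34\big),\quad T_1y=\big(\tfrac12,-\tfrac14\big),\quad P_{C_{1,n}}x^\circ=\big(-\tfrac1{10},\tfrac{21}{20}\big).$$

By symmetry, $P_{C_{2,n}}x^\circ=(\frac1{10},\frac{21}{20})$. Since $a_n=(0,0)$, the weights $(\frac1{21},\frac{10}{21},\frac{10}{21})$ give $w_n=x^\circ$. So with $g_1\equiv x^\circ$ and $x_0=x^\circ$, the sequence stays at $x^\circ$, which is not a solution.

Requiring $x_0\in C$ and $g_1(H_1)\subset C$ does not help. For $x_0=(16,0)$, the line search for $T_1$ gives $y=(12,0)$, and $P_{C_{1,0}}x_0$ has second coordinate $2400/1201>1$. If $\beta_{1,0}$ is close to $1$, the second coordinate of $w_0$ also exceeds $1$. Then $\alpha_0u+(1-\alpha_0)w_0=x^\circ$ for some $\alpha_0\in(0,1)$ and $u\in C$. Take $g_1\equiv u$, so that $x_1=x^\circ$, and put $\alpha_n=\varepsilon/n$ for $n\ge1$.

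For small $\varepsilon>0$, the points $(x^\circ-\alpha_nu)/(1-\alpha_n)$ lie in a small closed disc about $x^\circ$, inside the open triangle with vertices $(0,0)$ and $(\pm\frac1{10},\frac{21}{20})$. Their barycentric coordinates are therefore admissible weights. With these weights, $x_n=x^\circ$ for all $n\ge1$.

## 6. Conclusions

The convergence theorem of [1] fails as printed. With the corrections in Remark 3.1, it holds under the original assumptions, for every finite family and every contraction constant below 1. The proof needs only a fixed test point to identify weak limits, the separation estimate for the cuts, and inequality (4), which gives both boundedness and strong convergence.
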